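\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]

\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\A}{\mathbf{a}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Wr}{\mathrm{Wr}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Efficient Recovery of Sparse 1-D Signals with Arbitrary Support from their Fourier Magnitudes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Almost every sparse signal whose support is not an arithmetic progression is determined by its autocorrelation. Efficient recovery, on the other hand, has been guaranteed only for supports that are random or have no repeated distances. In this work we remove these assumptions. For \emph{every} support that is not an arithmetic progression, with $k$ points and span $n$ (in units of the gcd of its distances), and for values drawn from any bounded density, we recover the signal in $(k^{1+k^2/n}\log n)^{O(1)}$ bit operations, from data given to that many bits. The support is not known to the algorithm. In particular, all such supports of size $O(n^{1/2})$ are handled in time polynomial in $k$ and $\log n$. When $n\ge k^2+k$, we further show that fewer than $k^2/2$ zeros of the autocorrelation polynomial and one homogeneous linear system determine the Fourier phase.
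\end{abstract}

\section{Introduction}

Phase retrieval asks for a signal given the magnitude of its Fourier transform, which carries the same information as its autocorrelation. In one dimension there are exponentially many solutions, and sparsity is a natural way to select one of them \cite{lu}. Jaganathan, Oymak and Hassibi \cite{joh12,joh17} showed that it does so for almost all signals whose support is \emph{non-uniform}, that is, not an arithmetic progression.

Their uniqueness theorem holds for every non-uniform support, but their algorithms are analyzed for random supports. Recovery is proved up to sparsity $o(n^{1/3})$ in \cite{joh12}, where simulations point to $o(n^{1/2})$, and up to $O(n^{1/2-\eps})$ in \cite{joh17}. Recent stability results for the periodic problem also concern random supports \cite{zhang}. For a fixed support, existing guarantees assume that no distance occurs twice \cite{ranieri,chen,beinert}. This excludes any support containing a run of three samples, two copies of a pattern, or a piece of a lattice. If the signal is rational and the data are exact, one can factor the autocorrelation polynomial over $\Q$ \cite{lemke}. That method does not apply to real values known to finite precision, and its cost is polynomial in $n$ rather than $\log n$. Factoring algorithms that are polynomial in $\log n$ find factors of low degree \cite{grenet}, while the factor we want has degree $n$.

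In this work, we give an algorithmic version of the uniqueness theorem, valid on every non-uniform support. Its cost is $(k^{\mu+1}\log n)^{O(1)}$, where $\mu$ is the least multiplicity of a distance that occurs less often than it does in the full interval. Since $\mu<k^2/n$, the cost is polynomial for all such supports of size $O(n^{1/2})$. The ratio $k^2/n$ is also the quantity that Elser, Lan and Bendory \cite{elser} found empirically to govern the difficulty of the periodic problem. The data are needed to a number of bits comparable to the running time, so the noise we tolerate is exponentially small.

We do not recover the support first. The zeros of the autocorrelation polynomial come in reciprocal pairs, and we decide directly which member of each pair belongs to the signal. A distance that is missing from the support imposes a \emph{linear} equation on these binary choices, and a distance of multiplicity $\mu$ imposes an equation of degree $\mu$. The Galois group of the signal then shows that the equations identify the right choice, whatever the additive structure of the support.

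Several tools are borrowed. Linearizing the choice of factors by a logarithmic derivative, and then applying lattice reduction \cite{lll}, comes from polynomial factoring \cite{hoeij,belabas}. Lattice reduction has been applied to high-precision data in Gaussian phase retrieval \cite{song} and in reconstruction from unlabeled generic lengths \cite{connelly}. Our use of the Galois group follows the uniform position principle \cite{harris}.

Section 2 collects the algebraic facts we need. Section 3 states the quantitative tools and the main theorem. Section 4 gives three algorithms and proves the theorem, and Section 5 discusses its limits. Two longer proofs are in the Appendix.

\section{Theory}

Let $\x$ be a real signal with non-uniform support $S$ of size $k$. After shifting $S$ and dividing by the gcd of its distances, which can be read from the autocorrelation, we have
\[
\{0,n\}\subset S\subsetneq\{0,1,\dots,n\},\qquad \gcd S=1,\qquad 3\le k\le n .
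\]
We keep this normalization throughout. The (aperiodic) autocorrelation $\A$ is defined by
\[
X(z)=\sum_{s\in S}x_sz^s,\qquad A(z)=X(z)X(z^{-1})=\sum_{d=-n}^na_dz^d .
\]
Recovery is always up to global sign and the reversal $x_s\mapsto x_{n-s}$. We write $\theta=z\frac{d}{dz}$, and $[z^d]f$ for the coefficient of $z^d$ in $f$. Logarithms are to base 2.

For $1\le d\le n$, let $r_d=|S\cap(S+d)|$ be the multiplicity of the distance $d$. Let $W=\{d:r_d>0\}$ and $K=|W|\le k(k-1)/2$. Always $r_d\le n-d+1$, and we call $d$ \emph{deficient} if $r_d\le n-d$. Define
\[
\mu=\min\{r_d: d\text{ is deficient}\}.
\]
Thus $\mu=0$ iff $K<n$. If $\mu\ge1$, then $n=K\le k(k-1)/2$.

\begin{lem}\label{mu}
Deficient distances exist, $\mu<n/2$, and $\mu\le k(k-1)/n$.
\end{lem}

\begin{proof}
Choose $1\le j\le n/2$ such that $j\notin S$ or $n-j\notin S$. Of the $j+1$ pairs in $\{0,\dots,n\}$ at distance $n-j$, one of $(0,n-j)$ and $(j,n)$ is not contained in $S$. If $j=n/2$, neither is. This proves the first two claims. If $\mu\ge 1$, every $d\le n-\mu+1$ has $r_d\ge\mu$, whether it is deficient or not. Hence $k(k-1)/2\ge\mu n/2$.
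\end{proof}

Call $\x$ \emph{generic} if the values $x_s$, $s\in S$, are algebraically independent over $\Q$. Almost every $\x$ is generic. Let $z_1,\dots,z_n$ be the zeros of $X$, and let $L=\Q(\x,z_1,\dots,z_n)$. The first statement below is known (see \cite{esterov}), and we include its short proof.

\begin{lem}\label{galois}
For generic $\x$, the Galois group of $L$ over $\Q(\x)$ consists of all permutations of the zeros. Every algebraic number in $L$ is rational. The $2n$ zeros $z_i^{\pm1}$ of $A$ are distinct.
\end{lem}

\begin{proof}
We compute the monodromy group as $\x$ varies in $\C^S$. For distinct non-zero $z,z'$, the vectors $(z^s)_{s\in S}$ and $(z'^s)_{s\in S}$ are independent, because $0\in S$ and $\gcd S=1$. So the triples $(\x,z,z')$ with $X(z)=X(z')=0$ form a vector bundle over an irreducible base. This variety is irreducible, and hence the group is doubly transitive.

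Write $X=x_0+Y$, and let $s_1$ be the least positive element of $S$. The polynomial $z^{-s_1}\theta Y$ is non-constant and has a free constant term. So a general $Y$ has non-zero critical points $y$, and they are all simple. The gradient of the critical value $Y(y)$ with respect to the coefficients of $Y$ is $(y^s)_{s\in S\setminus\{0\}}$. These gradients are non-zero and distinct, so for general $Y$ the values $Y(y)$ are non-zero and distinct. A small loop of $x_0$ around $-Y(y)$ then exchanges exactly two zeros. A doubly transitive group containing a transposition is the full symmetric group.

The Galois group is therefore symmetric over $\C$, and so over every number field. This gives the first two claims. If $z_iz_j=1$ for some $i,j$, possibly equal, then the same relation holds after every permutation of the indices. This is impossible for $n\ge3$ distinct zeros.
\end{proof}

Our main object is the Laurent polynomial
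\begin{equation}\label{defB}
B(z)=\sum_{s,t\in S}(s+t-n)\,x_sx_t\,z^{s-t}.
\end{equation}
On the unit circle, $B/(2A)$ is the group delay of the signal, measured from its midpoint. Reversal of $\x$ changes $B$ to $-B$. Let $V$ be the $K$-dimensional real space with basis $1$ and $z^d+z^{-d}$, $d\in W\setminus\{n\}$. Let $\phi(z)=\phi(z^{-1})\in\C^K$ be the vector of values of this basis. Both $V$ and $\phi$ are known from $\A$.

\begin{lem}\label{B}
Let $\x$ be generic.
\begin{enumerate}[(i)]
\item $B\in V$. Moreover $B=\theta A$ at each $z_i$, and $B=-\theta A$ at each $z_i^{-1}$.
\item Any $K$ of the vectors $\phi(z_1),\dots,\phi(z_n)$ are linearly independent.
\item Let $\sum_d g_dz^d=(B+\theta A+nA)/2$. For $s\in W$,
\begin{equation}\label{rec}
s\,a_nx_s=\sum_{t\in W\cup\{0\},\ t<s}(g_{s-t-n}-t\,a_{s-t-n})\,x_t .
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
(i) $B$ is symmetric, has exponents in $S-S$, and has $[z^n]B=0$. The difference $B-\theta A=\sum(2t-n)x_sx_tz^{s-t}$ is a multiple of $X$. Inversion of $z$ fixes $B$ and changes the sign of $\theta A$.

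(ii) A non-zero complex combination of the basis is a polynomial of degree less than $n$ in $w=z+z^{-1}$. It cannot vanish at all the $n$ distinct points $w_i=z_i+z_i^{-1}$. So some $K$ of the vectors are independent, and by Lemma \ref{galois} any $K$ are.

(iii) The polynomial $G=\sum g_dz^d$ equals $(\theta X)(z)X(z^{-1})$. Hence $A\,\theta X=GX$ and $g_{-n}=0$. Compare coefficients of $z^{s-n}$, and use $S\subset W\cup\{0\}$.
\end{proof}

Given $\pm B$, the recursion (\ref{rec}) produces $\x$ or its reversal up to scale, in $K$ steps. The scale is fixed by $\|\x\|_2^2=a_0$.

\section{Efficient Recovery}

From now on $S$ is arbitrary and fixed. The values $\x\in[-1,1]^S$ are random, with joint density at most $2^\beta$ for some $\beta\ge0$. They need not be independent. For example, any signal in $[-\frac12,\frac12]^S$ whose entries are perturbed independently and uniformly in intervals of length $\sigma\le1$ has $\beta=k\log(1/\sigma)$.

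Let $0<\delta<1/2$ be a failure probability. We write $\poly$ for a quantity bounded by an absolute polynomial in $k$, $\log n$, $\beta$, $\log(1/\delta)$ and those of the parameters $m,N,\ell,\log H,b$ that are given in the statement at hand.

A \emph{tuple} $\z$ is an ordered list of $m$ distinct zeros of $X$. An \emph{expression of size $\ell$} is an element $F$ of $\Z[\x][z_1^{\pm1},\dots,z_m^{\pm1}]$ whose degree in $\x$ is at most $\ell$, whose exponents in each $z_i$ lie in $[-n\ell,n\ell]$, and whose coefficients have absolute sum at most $2^\ell$.

A \emph{relation} for $c\in\C^N$ is a vector $v\in\Z^N$ with $\sum v_jc_j=0$. The \emph{height} of $v$ is $\|v\|_\infty$. We say that $c$ has an \emph{$(H,b)$-gap} if every $v\in\Z^N$ of height at most $H$ is either a relation or satisfies $|\sum v_jc_j|\ge2^{-b}$.

The next lemma is the main technical step. The numbers in it can have degree about $n^m$ over $\Q(\x)$, and all of them depend on only $k$ random variables. Nevertheless, polynomially many bits distinguish exact relations from approximate ones.

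\begin{lem}\label{gap}
Let $F_1,\dots,F_N$ be expressions of size $\ell$ in $m\le n$ zeros, and let $H\ge1$. There is $b=\poly$ such that, with probability at least $1-\delta$, the vector $(F_j(\x,\z))_{j\le N}$ has an $(H,b)$-gap for at least $99\%$ of the tuples $\z$.
\end{lem}

\begin{proof}
See the Appendix.
\end{proof}

\begin{lem}\label{lattice}
Let $H\ge 1$ be an integer and $H'=2^{N+1}NH$. Suppose that $c\in\C^N$ has an $(H',b)$-gap and $\|c\|_\infty\le2^b$. From $\poly$ bits of $c$, one can compute in time $\poly$ a list of relations of height at most $H'$ whose span contains every relation of height at most $H$.
\end{lem}

\begin{proof}
This is a standard use of \cite{lll}. Put $\Gamma=2^{b+2}NH'$, and take Gaussian integers $\gamma_j$ with $|\gamma_j-\Gamma c_j|\le1$. Compute a reduced basis $e_1,\dots,e_N$ of the lattice $\{(v,\sum v_j\gamma_j):v\in\Z^N\}\subset\Z^{N+2}$. Let $j$ be the last index whose Gram--Schmidt vector has $\|e_j^*\|\le2NH$, with $j=0$ if there is none.

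A relation of height at most $H$ gives a lattice vector of length at most $2NH$, which must lie in the span of $e_1,\dots,e_j$. For $i\le j$, reducedness gives $\|e_i\|\le2^{(j-1)/2}\|e_j^*\|\le H'$. The corresponding $v$ has height at most $H'$ and $|\sum v_lc_l|\le 2NH'/\Gamma<2^{-b}$. So it is a relation.
\end{proof}

Lemma \ref{gap} concerns most tuples, and $n$ may be exponentially large. We therefore need to draw nearly uniform zeros without computing all of them.

\begin{lem}\label{sample}
Let $m\le n$ and $b\ge1$. With probability at least $1-\delta$ over $\x$, the following holds. Given $W$ and $\poly$ bits of the non-zero $a_d$, a randomized procedure running in time $\poly$ returns $m$ zeros $\zeta_1,\dots,\zeta_m$ of $A$, from distinct reciprocal pairs, to accuracy $2^{-b}$. It gives up with probability at most $\delta$. No list is returned with more than $1.01$ times its probability under the uniform distribution. The zeros satisfy $|\zeta_i|^{\pm n}\le2^{\poly}$, with a bound independent of $b$.
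\end{lem}

\begin{proof}
See the Appendix.
\end{proof}

The approximate autocorrelation $\hat\A$ is given as a list of at most $k^2$ pairs $(d,\hat a_d)$, the unlisted entries being zero. A full vector can first be thresholded. The error in $\hat\A$ may depend on $\x$ in any way.

\begin{thm}[Main Theorem]\label{main}
There are an absolute constant $C$ and a randomized algorithm with the following property. Let $S$ be any non-uniform support, let $\x\in[-1,1]^S$ have density at most $2^\beta$, let $0<\eps,\delta<1/2$, and put
\[
\tau=\Big(k^{\mu+1}+\log n+\beta+\log\frac1{\eps\delta}\Big)^C .
\]
The algorithm receives $k,\beta,\eps,\delta$ and any $\hat\A$ with $\|\hat\A-\A\|_\infty\le2^{-\tau}$. With probability at least $1-\delta$, it stops within $\tau$ bit operations and returns $S$ exactly and every $x_s$ to within $\eps$, up to sign and reversal.
\end{thm}

The proof is in Section 4. By Lemma \ref{mu}, $\mu=0$ if $k\le\sqrt n$, and $\mu\le c^2$ if $k\le c\sqrt n$. For fixed $c$, time and precision are then polynomial in $k$ and $\log n$. The factor $k^{\mu}$ is $2^{o(k)}$ whenever $k=o(n/\log n)$.

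\begin{cor}
The input in Theorem \ref{main} may be replaced by approximations to the $2k^2$ lowest-frequency magnitudes of an $M$-point DFT, where $M$ exceeds twice the length of the signal. In $\tau$, $\log n$ is then replaced by $\log M$.
\end{cor}

\begin{proof}
We apply Prony's method, as in \cite{beinert}. With $\omega=e^{2\pi i/M}$, the squared magnitudes are $y_j=\sum_da_d\omega^{dj}$, a sum of $r=2K+1\le k^2$ exponentials. Their Hankel determinants of order above $r$ vanish. The one of order $r$ is $\prod_da_d\prod_{d<d'}(\omega^d-\omega^{d'})^2$. By (\ref{event}) below, its modulus is at least $2^{-\poly}M^{-r^2}$ with the required probability. So polynomially many bits determine $r$ and approximate the polynomial $\prod_d(z-\omega^d)$. Rounding its zeros to $M$th roots of unity gives the distances, and a Vandermonde system gives the $a_d$.
\end{proof}

\begin{cor}
Let $S\subset\{0,\dots,R\}^D$ be any set of $k$ points not contained in a line. Then the conclusion of Theorem \ref{main} holds for the $D$-dimensional autocorrelation, up to translation, with $\tau=(k+D\log (2R)+\beta+\log\frac1{\eps\delta})^{O(1)}$.
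\end{cor}

\begin{proof}
The map $\psi(s)=\sum_js_j(4k^2R+1)^{j-1}$ is injective on the integer points of $[-2k^2R,2k^2R]^D$. It carries the signal and its autocorrelation to one dimension. Take independent $u,v\in S-S$, and let $d_1,d_2\in[-n,n]\setminus\{0\}$ be their images after normalization. Then $\psi(d_2u-d_1v)=0$, which contradicts injectivity if $n\le k^2$. So $n>k^2$ and $\mu=0$.
\end{proof}

\section{Recovery Algorithms}

Algorithm 1 works in exact arithmetic and shows the mechanism in its simplest form. Algorithms 2 and 3 prove Theorem \ref{main} for $\mu=0$ and $\mu\ge1$ respectively.

\subsection{Algorithm 1}

By Lemma \ref{B}, $B/\theta A=\pm1$ at every zero of $A$. We do not know the signs, but we do know that these values are real, and that is a linear condition on $B$.

\begin{algorithm}[h]
\caption{}
\textbf{Input:} The autocorrelation $\A$, with $n\ge2K+2k$.\\
\textbf{Output:} The signal $\x$.
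\begin{itemize}
\item Take any $K-1$ zeros $\zeta_i$ of $A$ with $|\zeta_i|<1$ and $\operatorname{Im}\zeta_i>0$.
\item Find a non-zero $U\in V$ with $\operatorname{Im}\big(U(\zeta_i)/\theta A(\zeta_i)\big)=0$ for all $i$.
\item Scale $U$ so that $U(\zeta_1)=\theta A(\zeta_1)$, and run (\ref{rec}) with $U$ in place of $B$.
\end{itemize}
\end{algorithm}

\begin{thm}\label{linear}
If $n\ge2K+2k$, and in particular if $n\ge k^2+k$, then Algorithm 1 recovers every generic signal with support $S$.
\end{thm}

\begin{proof}
By Descartes' rule of signs, $X$ has at most $2k-2$ real zeros. So it has more than $K$ conjugate pairs of non-real zeros. None of them lies on the unit circle, by Lemma \ref{galois}. These pairs correspond bijectively to the zeros of $A$ in the open upper half disc.

Put $\lambda_i=\phi(z_i)/\theta A(z_i)$. The equation coming from a conjugate pair $z_i,z_j$ has coefficient vector proportional to $\lambda_i-\lambda_j$. By Lemma \ref{B}, the $\lambda_i$ span $\C^K$ and, as functionals on $V$, all take the value $1$ on $B$. Their differences therefore span a space of dimension $K-1$. Call a family of differences on disjoint pairs of indices a \emph{matching}. It suffices to show that matchings of size $K-1$ are independent, for then $U=\pm B$.

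By Lemma \ref{galois}, the rank of a matching depends only on its size. Let $r$ be the largest size of an independent matching, and suppose $r\le K-2$. The span of any matching of size $r$ contains the difference of any two unmatched vectors. Let $E$ be the span of the $\lambda_{2l-1}-\lambda_{2l}$, $l\le r$. Then $E$ contains $\lambda_i-\lambda_j$ for all $i,j>2r$, and there are at least three such indices.

Replace the $l$th pair by $(n-1,n)$. The new matching is independent and lies in $E$, so it spans $E$. It leaves $2l-1$, $2l$ and $2r+1$ unmatched. Hence $E$ contains $\lambda_i-\lambda_{2r+1}$ for every $i$. This gives $r\ge K-1$, a contradiction.
\end{proof}

\subsection{Algorithm 2}

If we use the fact that the signs are integers, a single missing distance is enough. Let $\mu=0$ and $m=K+1\le n$. For zeros $\zeta_1,\dots,\zeta_m$ of $A$ from distinct reciprocal pairs, put
\begin{equation}\label{ci}
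D_i=(-1)^i\det[\phi(\zeta_j)]_{j\ne i},\qquad c_i=D_i\,\theta A(\zeta_i).
\end{equation}
Let $\sigma_i=1$ if $X(\zeta_i)=0$, and $\sigma_i=-1$ otherwise.

\begin{algorithm}[h]
\caption{}
\textbf{Input:} The approximate autocorrelation, with $K<n$.\\
\textbf{Output:} The signal $\x$.
\begin{itemize}
\item Draw $\zeta_1,\dots,\zeta_{K+1}$ (Lemma \ref{sample}) and compute $c$ from (\ref{ci}).
\item Apply Lemma \ref{lattice} with $H=1$ to find $\pm\sigma$ (Lemma \ref{signs}).
\item Solve $B(\zeta_i)=\sigma_i\,\theta A(\zeta_i)$, $i\le K$, for $B\in V$, and run (\ref{rec}).
\end{itemize}
\end{algorithm}

\begin{lem}\label{signs}
For generic $\x$, the relations for $c$ are exactly the integer multiples of $\sigma$.
\end{lem}

\begin{proof}
Number the zeros of $X$ so that $z_i=\zeta_i^{\sigma_i}$. Let $F_i$ be the value of (\ref{ci}) with each $\zeta_j$ replaced by $z_j$. Then $c_i=\sigma_iF_i$, and $F_i\ne0$ by Lemmas \ref{galois} and \ref{B}(ii). Cofactor expansion gives $\sum D_i\phi(z_i)=0$, so
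\[
\sum_iF_i=\sum_iD_iB(z_i)=0 .
\]
A permutation of $z_1,\dots,z_m$ permutes the $F_i$, up to a common sign. By Lemma \ref{galois}, the relations for $(F_i)$ are thus closed under permutation of coordinates. Suppose one of them has $v_i\ne v_j$. Exchanging these two coordinates and subtracting gives $F_i=F_j$. Then all the $F_i$ are equal, and hence zero, which is false.
\end{proof}

\subsection{Algorithm 3}

Now let $\mu\ge1$, so that $n\le k^2$ and we can afford to compute the set $\Omega$ of all $2n$ zeros of $A$. Put $P=z^nA$. For $I\subset\Omega$ and $0\le e\le2n$, define
\[
c_{I,e}=[z^e]\ P(z)\prod_{\zeta\in I}\frac{z}{z-\zeta}.
\]
These numbers satisfy many relations that hold for every signal, so we cannot hope for a unique short relation. We instead look for the symmetries of the whole set of short relations.

Choose $\zeta_1,\dots,\zeta_n$, one from each reciprocal pair. For $j\ge2$, let $\pi_j^\pm$ be the permutation of $\Omega$ that exchanges $\zeta_1$ with $\zeta_j^{\pm1}$, exchanges their reciprocals, and fixes all other zeros. A permutation $\pi$ \emph{passes} a list of relations if $\sum v_{I,e}\,c_{\pi I,e}=0$ for every $v$ in the list.

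\begin{algorithm}[h]
\caption{}
\textbf{Input:} The approximate autocorrelation, with $K=n$.\\
\textbf{Output:} The signal $\x$.\\
For $u=1,2,\dots,k$:
\begin{itemize}
\item Compute $\Omega$ (Lemma \ref{sample} with $m=n$) and the $c_{I,e}$ with $|I|\le u$.
\item Obtain a list of relations from Lemma \ref{lattice}, with $H=(2n)^u$.
\item If for every $j$ exactly one of $\pi_j^+,\pi_j^-$ passes, stop. Return the polynomial whose zeros are $\zeta_1$ and the corresponding $\zeta_j^{\pm1}$, scaled so that $\|\x\|_2^2=a_0$.
\end{itemize}
\end{algorithm}

For $\sigma\in\{\pm1\}^n$, let $Z_\sigma=\{z_1^{\sigma_1},\dots,z_n^{\sigma_n}\}$. Fix a deficient distance $d$ with $r_d=\mu$, and write
\[
q(y)=\prod_{s\in S\cap(S+d)}(y-s)=\sum_{r=0}^\mu q_r\binom yr .
\]
The $q_r$ are finite differences of $q$ at $0$. So they are integers with $|q_r|\le(2n)^\mu$, and $q_\mu=\mu!$. Define
\[
R(\sigma)=\sum_{I\subset Z_\sigma,\ |I|\le\mu}q_{|I|}\,c_{I,n+d}.
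\]
The algorithm knows neither $d$ nor $q$. They are used only in the analysis.

\begin{lem}\label{R}
For generic $\x$, $R(1,\dots,1)=0$, but $R(\sigma)\ne0$ for some $\sigma$ with $\prod_i\sigma_i=1$.
\end{lem}

\begin{proof}
We have $\binom\theta rX=z^rX^{(r)}/r!=X\sum_I\prod_{\zeta\in I}z/(z-\zeta)$, where $I$ runs over the $r$-element sets of zeros of $X$. Therefore
\[
R(1,\dots,1)=[z^d]\,\big(q(\theta)X\big)(z)\,X(z^{-1})=\sum_{s\in S\cap(S+d)}q(s)x_sx_{s-d}=0 .
\]
The function $R$ is a multilinear polynomial in $\sigma$ of degree at most $\mu$. With $w=z+z^{-1}$ and $w_j=z_j+z_j^{-1}$,
\[
A=a_n\prod_{j=1}^n(w-w_j),\qquad \frac z{z-z_j}-\frac z{z-z_j^{-1}}=\frac{z_j-z_j^{-1}}{w-w_j}.
\]
So for $|J|=\mu$, the coefficient of $\prod_{j\in J}\sigma_j$ in $R$ is
\[
\frac{\mu!\,a_n}{2^\mu}\prod_{j\in J}(z_j-z_j^{-1})\cdot[z^d]\prod_{j\notin J}(w-w_j).
\]
As $J$ varies, the last products include a Lagrange basis on $n-\mu+1$ of the nodes $w_j$. They therefore span the polynomials in $w$ of degree at most $n-\mu$. Since $d$ is deficient, $w^d$ is such a polynomial, and $[z^d]w^d=1$. Hence $R$ is not identically zero.

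If $R$ vanished whenever $\prod\sigma_i=1$, then $R=-R\prod\sigma_i$ on $\{\pm1\}^n$. The monomials on the left have degree at most $\mu$. After reduction by $\sigma_i^2=1$, those on the right have degree at least $n-\mu$. As $\mu<n/2$, this forces $R=0$, a contradiction.
\end{proof}

\begin{lem}\label{swap}
Let $\x$ be generic, and suppose each list has the properties stated in Lemma \ref{lattice}. Then Algorithm 3 stops at some $u\le\mu$, and its output is correct.
\end{lem}

\begin{proof}
Reversing $\x$ if necessary, assume $X(\zeta_1)=0$. For each $j$, one of $\pi_j^\pm$ exchanges two zeros of $X$. It is induced by an automorphism of $L$ over $\Q(\x)$, so it passes. Hence the output is correct whenever the algorithm stops.

Suppose that both permutations pass for some $j$ when $u=\mu$. Let $\mathcal T=\{Z_\sigma:R(\sigma)=0\}$. For $Z_\sigma\in\mathcal T$, the sum defining $R(\sigma)$ is a relation of height at most $H$, so it lies in the span of the list. It follows that $\pi_j^\pm Z_\sigma\in\mathcal T$. The product $\pi_j^+\pi_j^-$ changes exactly two of the signs $\sigma_i$. By Lemma \ref{galois}, $\mathcal T$ is also closed under permutations of the coordinates of $\sigma$. So it is closed under changing any two signs. This contradicts Lemma \ref{R}.
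\end{proof}

\subsection{Proof of the Main Theorem}

We use the lemmas with $\delta/(10k)$ in place of $\delta$, and allow $\poly$ to depend on $\log(1/\eps)$. By (\ref{event}) in the Appendix, we may assume that $\x$ is generic and that all non-zero $|x_s|$ and $|a_d|$ exceed a known bound $2^{-\poly}$. Thresholding $\hat\A$ then gives $W$. Likewise, thresholding a sufficiently accurate estimate of $\x$ gives $S$.

\subsubsection*{Case I: $K<n$}

The $F_i$ in the proof of Lemma \ref{signs} are expressions of size $\poly$ in $K+1$ zeros, and changing signs does not affect a gap. By Lemmas \ref{gap} and \ref{sample}, for all $\x$ outside the exceptional events, a run of Algorithm 2 has probability at least $0.9$ of producing a vector $c$ with an $(H',b)$-gap, where $b=\poly$. All the numbers $\zeta_i^d$ with $|d|\le n$ are at most $2^{\poly}$ in modulus, so $c$ can be computed to any polynomial number of bits. Lemmas \ref{lattice} and \ref{signs} give $\pm\sigma$.

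The gap also gives $|c_{K+1}|\ge2^{-b}$. So the system for $B$ has determinant of modulus $|D_{K+1}|\ge2^{-\poly}$, and solving it loses $\poly$ bits. Since $|a_n|\ge2^{-\poly}$, the same is true of each of the $K$ steps of (\ref{rec}), and of the final scaling.

We make $O(\log(1/\delta))$ independent runs, each cut off at its time bound and each with target accuracy $\eps/3$. We return an output that is within $2\eps/3$ of more than half of the outputs, up to sign and reversal. By Hoeffding's inequality, this fails with probability at most $\delta/2$.

\subsubsection*{Case II: $K=n$}

Each $c_{I,e}$ is zero or $\pm x_0x_n$ times an elementary symmetric function of $\Omega\setminus I$. It is thus an expression of size $O(n)$ in $m=n$ zeros. At stage $u$ there are $N\le(2n+1)^{u+1}=k^{O(u)}$ such numbers. Reordering the zeros only permutes them, so a gap for one tuple is a gap for all tuples.

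By Lemmas \ref{gap} and \ref{sample}, with probability at least $1-\delta$, at every stage $u\le\mu<k$ the zeros are found and the numbers have an $(H',b)$-gap with $b=(k^u\,\poly)^{O(1)}$. Lemma \ref{lattice} then applies. A permuted relation still has height at most $H'$, so the gap also lets us decide exactly whether a permutation passes. Lemma \ref{swap} completes the proof. \qed

\section{Discussion}

Randomness of the support is not needed for efficient sparse phase retrieval. Up to sparsity $O(n^{1/2})$, the condition of \cite{joh12} that gives uniqueness for almost all values also gives a polynomial-time algorithm.

The result has two limits. First, it requires high-precision data, so it does not replace the robustness guarantee of \cite{joh17} for random supports of size $O(n^{1/4-\eps})$. Once $W$ is known, every step of Algorithm 1 is analytic near a generic input, so its error is linear in small noise. We have not shown that the constant is polynomial. Second, $\mu$ can be as large as $n/2-1$, as it is for an interval with only its midpoint removed. We do not know whether such supports admit a polynomial-time algorithm.

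\section{Appendix}

\subsection{Preliminary estimates}

We use two classical inequalities.
\begin{itemize}
\item (P\'olya \cite{polya}.) If $f$ is monic of degree $e\ge1$, the set of real $t$ with $|f(t)|\le\eta^e$ has length at most $4\eta$.
\item (Brudnyi--Ganzburg \cite{bg}.) If $T$ is a polynomial of degree at most $N$, $Q\subset\mathbb R^k$ is a cube and $E\subset Q$ has positive volume, then $\sup_Q|T|\le(4k|Q|/|E|)^N\sup_E|T|$. The case of complex coefficients follows by considering $\operatorname{Re}(e^{i\varphi}T)$.
\end{itemize}
Put $\Lambda=\lceil\beta+\log(1/\delta)\rceil+4k+10$.

\begin{lem}\label{small}
If $f\in\Z[\x]$ is non-zero and has degree at most $D$, then $|f(\x)|\ge2^{-D\Lambda}$ except with probability $\delta/(100k^2)$.
\end{lem}

\begin{proof}
Let $f$ have degree $e$ and leading coefficient $f_1$ in the last variable. By P\'olya's inequality, $|f|\ge2^{-e\Lambda}|f_1|$ outside a subset of $[-1,1]^k$ of volume $2^{k+1-\Lambda}$. Repeat with $f_1$. After $k$ steps we reach a non-zero integer, and the degrees $e$ add up to at most $D$. The exceptional probability is at most $k2^{\beta+k+1-\Lambda}$.
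\end{proof}

In particular, except with probability $\delta/100$,
\begin{equation}\label{event}
\x\text{ is generic},\qquad|x_s|\ge2^{-\Lambda}\ \ (s\in S),\qquad|a_d|\ge2^{-2\Lambda}\ \ (d\in S-S).
\end{equation}
Put $h(z)=n\,\big|\log|z|\big|$. Landau's inequality $|x_n|\prod_i\max(1,|z_i|)\le\|\x\|_2$, applied to $\x$ and to its reversal, shows that (\ref{event}) implies
\begin{equation}\label{landau}
\frac1n\sum_{i=1}^nh(z_i)\le\log\frac k{|x_0x_n|}\le3\Lambda .
\end{equation}

By Lemma \ref{galois}, an expression that vanishes for one generic $\x$ and one tuple vanishes for all of them. We call such an expression \emph{null}.

\begin{lem}\label{norm}
Let $F$ be a non-null expression of integer size $\ell\ge1$ in $m$ zeros. Outside an event of probability $\delta/100$, (\ref{event}) implies that the average of $\big|\log|F(\x,\z)|\big|$ over all tuples is at most $11m\ell\Lambda$.
\end{lem}

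\begin{proof}
Let $\nu$ be the number of tuples and $E=m\ell\nu$. Each zero occurs in $m\nu/n$ tuples. So $\Pi=\prod_\z F(\x,\z)$ is a symmetric Laurent polynomial in $z_1,\dots,z_n$ with exponents in $[-E,E]$. Hence $(z_1\cdots z_n)^E\,\Pi$ is a polynomial over $\Z[\x]$, of degree at most $2E$, in the elementary symmetric functions $\pm x_s/x_n$. It follows that $(x_0x_n)^E\,\Pi$ is a non-zero element of $\Z[\x]$ of degree at most $2E+\ell\nu\le3m\ell\nu$.

By Lemma \ref{small} and $|x_0x_n|\le1$, the average of $\log|F|$ is at least $-3m\ell\Lambda$. On the other hand, $\log^+|F|\le\ell+\ell\sum_{i\le m}h(z_i)$, and by (\ref{landau}) this has average at most $4m\ell\Lambda$. Now use $|\log y|=2\log^+y-\log y$.
\end{proof}

\subsection{Proof of Lemma \ref{gap}}

Write $F_v=\sum v_jF_j$. Lemma \ref{norm} controls one $F_v$ on most tuples, which is too weak for a union bound over $v$. We apply it instead to a single Wronskian, which controls the derivatives of all the $F_v$ at once.

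\emph{Step 1: a non-zero Wronskian.} The derivations $\partial_s=\partial/\partial x_s$ extend to $L$, with $\partial_sz_i=-z_i^{s+1}/\theta X(z_i)$. An element killed by all of them has a minimal polynomial over $\Q(\x)$ with constant coefficients. It is therefore rational, by Lemma \ref{galois}.

Renumber so that $F_1,\dots,F_r$ is a basis of the $\Q$-span of the $F_j$ in $L$. We may assume $r\ge1$. Let $U_j\subset L^r$ be the $L$-span of the vectors $\partial^\alpha(F_1,\dots,F_r)$ with $|\alpha|\le j$. These spaces grow strictly until they stabilize, so $U_{r-1}$ is closed under all $\partial_s$. Its annihilator is then closed under them too.

Suppose the annihilator is non-zero. Take in it a non-zero vector of minimal support, scaled to have an entry $1$. Its derivatives have smaller support, so they vanish. The vector is then a rational dependence among $F_1,\dots,F_r$, which is impossible. Thus $U_{r-1}=L^r$, and there are multi-indices $\alpha_1,\dots,\alpha_r$ of order less than $N$ with
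\[
\Wr=\det\big[\Delta^{2N}\partial^{\alpha_i}F_j\big]_{i,j\le r}\ne0,\qquad\text{where }\Delta=\prod_{i\le m}\theta X(z_i).
\]
If $G$ is an expression of size $g$, then $\Delta\partial_sG$ is an expression of size $g+O(m\log n+\log g)$. Also
\[
\partial_s(G\Delta^{-j})=\big(\Delta\cdot\Delta\partial_sG-jG\cdot\Delta\partial_s\Delta\big)\Delta^{-j-2}.
\]
By induction, the entries of the matrix are expressions of size $\poly$, and so is $\Wr$.

Call $(\x,\z)$ \emph{regular} if $\x\in[-1,1]^S$ is generic, $h(z_i)\le p$ for all $i\le m$, and $|\Delta|,|\Wr|\ge2^{-p}$. By (\ref{landau}), Lemma \ref{norm} and Markov's inequality, there is $p=\poly$ such that, with probability at least $1-\delta/2$, at least $99\%$ of the tuples are regular. At a regular pair, every expression of size $\poly$ has modulus at most $2^{\poly}$.

\emph{Step 2: a large derivative.} Let $v$ have height at most $H$, with $F_v$ non-null. Write $F_v=\sum_{j\le r}t_jF_j$ in $L$, with $t_j\in\Q$, and choose $j$ with $t_j\ne0$. Replacing $F_j$ by $F_v$ in the determinant gives an expression $\Wr_v$ of size $\poly$, and $\Wr_v=t_j\Wr$ in $L$.

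By Lemma \ref{norm} and (\ref{landau}), there is at least one generic $\x$ and one tuple at which $|\Wr_v|\ge2^{-\poly}$ and $|\Wr|\le2^{\poly}$. So $|t_j|\ge2^{-\poly}$. As $t_j$ does not depend on $\x$, we get $|\Wr_v|\ge2^{-\poly}$ at \emph{every} regular pair. Expanding along column $j$, we find that at every regular pair
\begin{equation}\label{deriv}
\max_{|\alpha|<N}|\partial^\alpha F_v|\ge2^{-\poly},
\end{equation}
uniformly in $v$.

\emph{Step 3: small values are rare.} Let $(\x^*,\z^*)$ be regular. The function $(\x,y)\mapsto X(z_i^*e^{y/n})$ is holomorphic and bounded by $2^{\poly}$ on the unit polydisc around $(\x^*,0)$. Its $y$-derivative at the centre has modulus at least $2^{-\poly}$. By Cauchy's estimates and Rouch\'e's theorem, $\z^*$ continues to a holomorphic branch $\z(\x)$ on a polydisc of radius $\rho_0=2^{-\poly}$ around $\x^*$, with $h(z_i(\x))\le p+2$. On that polydisc, $f(\x)=F_v(\x,\z(\x))$ is bounded by $2^{\poly}$.

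Let $\rho\le\rho_0/2$ and $Q^*=\x^*+[-\rho,\rho]^k$. Let $T$ be the Taylor polynomial of $f$ of degree $N$ at $\x^*$. There is $C_1=2^{\poly}$, independent of $\rho$, $v$ and the pair, such that
\[
\sup_{Q^*}|f-T|\le C_1\rho^{N+1},\qquad\sup_{Q^*}|T|\ge\rho^N/C_1 .
\]
The first bound is Cauchy's estimate. The second follows from (\ref{deriv}) and the Markov inequality for polynomials, $|\partial^\alpha T(\x^*)|\le(N^2/\rho)^{|\alpha|}\sup_{Q^*}|T|$. Wherever $|f|\le\rho^{N+1}$ in $Q^*$, we have $|T|\le2C_1\rho^{N+1}$. The Brudnyi--Ganzburg inequality now gives
\begin{equation}\label{sublevel}
\big|\{\x\in Q^*:|f(\x)|\le\rho^{N+1}\}\big|\le4k\,(2C_1^2\rho)^{1/N}(2\rho)^k .
\end{equation}

Take $\rho$ to be a power of $2$, and tile $[-1,1]^k$ by $(2/\rho)^k$ cubes of side $\rho$. A regular pair with $\x^*$ in a tile defines an analytic branch on the whole tile, and $Q^*$ contains the tile. A tile carries at most $n^m$ different branches, since different analytic branches take different values almost everywhere. Apply (\ref{sublevel}) once for each tile, branch and $v$. The probability that $\x$ has a regular tuple at which some non-null $F_v$ has modulus at most $\rho^{N+1}$ is then at most
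\[
2^\beta\,4^k\,n^m(2H+1)^N\cdot4k\,(2C_1^2\rho)^{1/N}.
\]
This is at most $\delta/2$ for a suitable $\rho=2^{-\poly}$. Take $b=(N+1)\log(1/\rho)$. \qed

\subsection{Proof of Lemma \ref{sample}}

Let $M=1000m$. Call a zero $\zeta$ of $A$ \emph{tame} if $h(\zeta)\le p$ and $|\theta A(\zeta)|\ge2^{-p}$. This property is invariant under inversion. By (\ref{landau}) and Lemma \ref{norm}, there is $p=\poly$, independent of $b$, such that with probability at least $1-\delta$ the fraction of zeros that are not tame is at most $1/(mM)$. Fix such an $\x$.

A \emph{trial} picks a uniformly random $(nM)$th root of unity $\omega$ and considers
\[
f(y)=A(\omega e^{y/n})=\sum_da_d\,\omega^de^{dy/n},\qquad|f(y)|\le k^2e^{|y|}.
\]
Let $\eta=2^{-\poly}$ be small enough for what follows. Truncating the exponential series gives a polynomial $T$, with Gaussian rational coefficients and degree at most $D=O(p+\log(k/\eta))$, such that $|f-T|\le\eta$ for $|y|\le p+8$. It can be computed from $\poly$ bits of the $a_d$. Compute the zeros of $T$ to accuracy $\eta$, which takes polynomial time \cite{pan}. With $\kappa=2^{-p}/n$, list the computed zeros $y$ that satisfy
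\[
|\operatorname{Re}y|\le p+1,\qquad|\operatorname{Im}y|\le\pi,\qquad|T'(y)|\ge\kappa/2 .
\]
Pick an index uniformly from $\{1,\dots,D\}$. If the list has an entry $y$ with that index, output $\omega e^{y/n}$.

On $|y|\le p+7$, the derivatives $f''$ and $T''$ are bounded by $2^{\poly}$, independently of $\eta$. So a zero of either function in $|y|\le p+6$, at which the derivative has modulus at least $\kappa/4$, is at distance $2^{-\poly}$ or more from its other zeros, again independently of $\eta$. Apply Rouch\'e's theorem on discs of radius $\sqrt\eta$. It shows that the listed points lie within $2\sqrt\eta$ of distinct zeros of $f$ with $|f'|\ge\kappa/4$. It also shows that every tame zero with $|\operatorname{Im}y|\le\pi-2\sqrt\eta$ is listed. The accuracy and the bound on $|\zeta|^{\pm n}$ follow. The separation also lets us decide whether two outputs belong to the same reciprocal pair.

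As $\omega$ varies, $\operatorname{Im}y$ for a fixed zero of $A$ moves in steps of $2\pi/M$. Hence a trial outputs any given zero with probability at most $(M+1)/(nMD)$, and any given tame zero with probability at least $(M-1)/(nMD)$.

Repeat trials, discarding outputs from pairs already chosen, until $m$ zeros are found. At every step at least $2(n-m+1)\ge2n/m$ zeros remain available, so at most a fraction $1/M$ of them are not tame. A trial is therefore accepted with probability at least $1/(mD)$. We give up after $O(m^2D\log(m/\delta))$ trials, which happens with probability at most $\delta$. At each step, the probability of accepting a given zero exceeds the uniform probability by a factor of at most
\[
\frac{M+1}{(M-1)(1-1/M)}\le1+\frac4M .
\]
Finally, $(1+4/M)^m<1.01$. \qed

\end{document}
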